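# ON WAIT-AND-SEE LINEAR PROGRAMS WITH STOCHASTIC COEFFICIENTS IN ANY POSITION: AN ALGORITHM AND A MATCHING LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large linear program has a few stochastic elements, which may lie in the right hand side, the objective or the constraint matrix. We determine how often it must be solved to find its mean optimal value within $\varepsilon$. Regard each stochastic element as an edge joining its row to its column, with the objective row and the right hand side column merged into one vertex. Let $r$ be the number of edges in a spanning forest of this graph.

Assume that the stochastic elements are bounded, and that the primal and dual variables they multiply have a known bound at an optimum. Then $O(\varepsilon^{-r/2})$ solves of the program, each with a few rows and columns added, bracket the optimal value in every scenario, and hence bracket the mean under every distribution. For any distribution with a density, no deterministic method that uses the solver as a black box has a smaller worst-case order. For randomized methods the exact order is $\varepsilon^{-2r/(r+4)}$. The constants depend on the positions of the stochastic elements and on the bounds, and in the lower bounds on the distribution. They do not depend on the size of the program.

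## Introduction

Suppose a system is run by solving a linear program once the supplies, prices and yields of the period are known. To value an investment in the system we need the mean of the optimal value. This is the wait-and-see problem, and it has been studied since Tintner [2]. The program is often large while few of its coefficients are uncertain. The natural measure of effort is then the number of times the large program is solved.

Patel [1] treated stochastic right hand sides, in a study of milk transport in India. He observed that enumerating bases, as in Bereanu [3], is impracticable. Instead he split the range of the data into boxes and applied the Jensen and Edmundson–Madansky bounds [4] in each box. His bound on the number of iterations does not involve the distribution. Partition methods were developed further by Birge and Wets [5], and Frauendorfer [6] extended them to stochastic prices. For integrating convex functions of $k$ variables, errors of order $n^{-2/k}$ from $n$ evaluations, and $n^{-1/2-2/k}$ with randomization, go back to Katscher, Novak and Petras [7].

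All of these bounds rest on convexity or concavity. Both are lost when a yield or a transit loss is stochastic, because such a coefficient lies in the matrix. For one parameter in the matrix, Zuidwijk [8] gives formulas basis by basis, and Derval et al. [9] give bounds with adaptive refinement. Boveroux et al. [10] show that finding the extreme values is NP-hard.

We know of two general estimates that follow from existing methods when there are $k$ stochastic elements in arbitrary positions. A grid uses $O(\varepsilon^{-k})$ solves. Alternatively, if the elements occupy $d$ rows and columns, one can project the program onto these and approximate the resulting convex set by a polytope [11, 12]. This uses $O(\varepsilon^{-d/2})$ points. For $k$ matrix entries in distinct rows and columns, both estimates are $\varepsilon^{-k}$.

This paper finds the exact exponent for every arrangement of the stochastic elements, under the boundedness assumption (R) below. It is $r/2$, where $r\le\min(k,d)$ is the rank of the graph described in the abstract. Thus, in spite of the loss of concavity, $k$ stochastic matrix entries never have a larger exponent than $k$ stochastic right hand sides. An element that closes a cycle in the graph does not raise the exponent at all.

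Theorem 1 gives the upper bound, and Theorem 2 gives the lower bound for black-box methods and distributions with a density. Theorem 3 shows that for $r\ge2$ the same rate for the mean is attainable in principle, up to logarithms, from the optimal values at a fixed list of scenarios. When the graph is connected we have $r=d$, and the exponent in the upper bound is the one that polytope approximation already gives.

The proofs borrow several devices. These are Minty's parametrization by the sum of primal and dual vectors [13], the spanning sets of Betke and Henk [14] and of Awerbuch and Kleinberg [15], the comparison of caps with Macbeath regions (see [16]), and Bakhvalov's method for lower bounds (see [17]). The main new step is Lemma 1.

## Results on which the algorithm rests

In each period the following problem is solved.

**Problem (P)**

$$z(\xi)=\text{Max }(p+\gamma)\cdot u\qquad\text{subject to}\qquad (A-\Xi)u\le b+\beta,\quad u\ge0 .$$

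Any row may be an equation and any variable may be free. The same is then understood in the programs derived from (P).

The *scenario* $\xi=(\Xi,\beta,\gamma)$ is zero outside a fixed set of $k\ge1$ positions, called the *pattern*. It ranges over a $k$-dimensional box $S\subset[-1,1]^k$ containing $0$. Any bounded box can be brought to this form by shifting and scaling the data.

Let $I$ be the set of constraints, and $J$ the set of variables, that have a stochastic element. Put $d=|I|+|J|$. We treat $\Xi$ as an $I\times J$ matrix, and we extend vectors indexed by $I$ or $J$ with zeros where needed.

The *graph* of the pattern has vertices $I$, $J$ and one further vertex $o$. A stochastic $\Xi_{ij}$ is an edge $ij$, a stochastic $\beta_i$ is an edge $io$, and a stochastic $\gamma_j$ is an edge $oj$. A component not containing $o$ is called *free*. It has at least two vertices. The rank of the graph is

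$$r=d-(\text{number of free components}).$$

We assume the following, for a known $M\ge1$.

> **(R)** For each $\xi\in S$ there are optimal primal and dual solutions $u,y$ with $|u_j|\le M$ for $j\in J$ and $|y_i|\le M$ for $i\in I$.

Such a program is called *regular*. For example, a program with finite optimal values is regular if the variables in $J$ have fixed bounds and the rows in $I$ can be violated at a fixed price. The letters $C$ and $c$ denote positive constants that depend only on the pattern and on $M$. They may change from line to line.

**What is counted.** Let $K$ be the cone of all $(x,w,v,t)\in\mathbb R^J\times\mathbb R^I\times\mathbb R\times\mathbb R_+$ for which some $u\ge0$ satisfies

$$u_J=x,\qquad Au\le tb+w,\qquad v\le p\cdot u .$$

A *solve* is a linear program in $(x,w,v,t)$ and any further variables. Its constraints are $(x,w,v,t)\in K$ together with explicit constraints chosen by the method. The solver reports infeasibility or unboundedness, or returns some optimal values of these variables and optimal multipliers of the explicit constraints.

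Solving (P) for one scenario is the solve with $t=1$, $w=\Xi x+\beta$ and objective $v+\gamma\cdot x$. A *black-box method* learns about $A,b,p$ only through solves. Arithmetic is exact, and other computation is not counted. Our algorithm adds only $O(d)$ rows and columns in each solve.

**The reduced problem.** Put $B=d(M+1)+1$. For $X=(x,w)\in\mathbb R^d$ with $\|x\|_\infty\le M$ and $\|w\|_\infty\le B$, define

$$f(X)=\text{Max}\{\,p\cdot u-M\|s\|_1:\ u\ge0,\ u_J=x,\ Au\le b+w+s,\ s\in\mathbb R^I\}.$$

Put $f=-\infty$ elsewhere, and wherever this program is infeasible. For a scenario $\xi$ write

$$\varphi_\xi(X)=f(X)+\gamma\cdot x,\qquad \rho_\xi(X)=\Xi x+\beta-w .$$

**Result 1.** *The function $f$ is polyhedral and concave, and its domain is a nonempty polytope. For $\xi\in S$,*

$$\varphi_\xi(X)\le z(\xi)+M\|\rho_\xi(X)\|_1,\qquad z(\xi)=\max\{\varphi_\xi(X):\rho_\xi(X)=0\}.\tag{1}$$

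*Moreover $|z(\xi)-z(\xi')|\le M^2\|\xi-\xi'\|_1$ on $S$.*

**Proof.** Let $y$ be the dual solution in (R), and let $(u,s)$ be feasible in the definition of $f(X)$. Weak duality gives

$$(p+\gamma)\cdot u\le z(\xi)+y\cdot(s-\rho_\xi(X)).$$

This proves the inequality in (1), and shows that $f<\infty$. The primal solution in (R) gives a point with $\rho_\xi=0$ and $\varphi_\xi\ge z(\xi)$. Here we use that $\|\Xi x+\beta\|_\infty\le B-1$ whenever $\|x\|_\infty\le M$.

Because $s$ is free, $f$ is $M$-Lipschitz in $w$ for the norm $\|\cdot\|_1$ on the box $\|w\|_\infty\le B$. The last claim follows from $z(\xi)=\max_x\,[f(x,\Xi x+\beta)+\gamma\cdot x]$. (Q.E.D.)

For $Y\in\mathbb R^d$ and $y\in\mathbb R^I$ define

$$H(Y)=\max_X\,[f(X)+X\cdot Y],\qquad Y_\xi(y)=(\Xi^{\mathsf T}y+\gamma,\,-y),$$

$$g_\xi(y)=\max_X\,[\varphi_\xi(X)+y\cdot\rho_\xi(X)]=H(Y_\xi(y))+\beta\cdot y .$$

Linear programming duality gives, for each $a\in\mathbb R^I$,

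$$\max\{\varphi_\xi(X):\rho_\xi(X)=a\}=\inf_y\,[g_\xi(y)-y\cdot a].\tag{2}$$

In particular $\min g_\xi=z(\xi)$. The gap

$$\Delta(X,Y)=H(Y)-f(X)-X\cdot Y$$

is nonnegative and convex in $X$. On the domain of $f$ it satisfies

$$\Delta(X,Y')+\Delta(X',Y)=\Delta(X,Y)+\Delta(X',Y')+(X-X')\cdot(Y-Y').\tag{3}$$

We call $(X,Y)$ a *pair for* $\xi$ if $\rho_\xi(X)=0$ and $Y=Y_\xi(y)$ for some $y$.

**Result 2.** *(a) If $g_\xi(y)\le z(\xi)+1$, then $\|Y_\xi(y)\|_\infty\le B$.*

*(b) Every pair for $\xi$ satisfies $X\cdot Y=\gamma\cdot x-\beta\cdot y$. For every free component $Q$, the coordinates indexed by $Q$ satisfy $X_Q\cdot Y_Q=0$.*

**Proof.** (a) Take an optimal $X$ in (1) and change $w_i$ by $-\operatorname{sign}y_i$. This shows that $g_\xi(y)\ge z(\xi)-M+|y_i|$. Hence $|y_i|\le M+1$, and the bound follows.

(b) We have $X\cdot Y=x\cdot(\Xi^{\mathsf T}y+\gamma)-(\Xi x+\beta)\cdot y$, and the terms in $\Xi$ cancel. The same computation applies within $Q$, where $\beta$ and $\gamma$ vanish. (Q.E.D.)

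The relations $X_Q\cdot Y_Q=0$ do not involve the scenario. The next lemma shows that each of them saves a factor $\delta^{-1/2}$.

**Lemma 1.** *Let $0<\delta\le1$. Consider the points $(X,Y)\in[-B,B]^{2d}$ with $X_Q\cdot Y_Q=0$ for every free component $Q$. They can be divided into at most $C\delta^{-r/2}$ classes so that any two members of a class satisfy*

$$(X-X')\cdot(Y-Y')\le C\delta .$$

**Proof.** After scaling we may take $B=1$. The inner product is a sum over blocks of coordinates. There is one block for each free component, and one for the remaining $d_0$ coordinates. We classify each block separately and take the product of the classifications.

We use one elementary fact. If $U+W$ and $U'+W'$ lie in the same cube of side $\sqrt\delta$ in $\mathbb R^n$, then

$$(U-U')\cdot(W-W')\le\tfrac14|(U+W)-(U'+W')|^2\le n\delta/4.\tag{4}$$

For the block of $d_0$ coordinates, classify by the cube of a grid of mesh $\sqrt\delta$ that contains $X+Y$. This gives at most $C\delta^{-d_0/2}$ classes.

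Now take a free component with $n\ge2$ vertices, and drop the subscript $Q$. Put all points with $\|X\|_\infty\le\delta$ in one class. Within it the inner product is at most $4n\delta$.

For any other point, let $\alpha$ be the first coordinate of $X$ of largest modulus. Sort these points by the position of $\alpha$, by its sign, and by the number $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda/2<|\alpha|\le\lambda$. Note that $\lambda>\delta$. List the position of $\alpha$ first. Since $X\cdot Y=0$, we can write

$$X=\alpha\,(1,\chi),\qquad Y=\alpha\,(-\chi\cdot\eta,\ \eta),$$

where $\chi,\eta\in\mathbb R^{n-1}$, $\|\chi\|_\infty\le1$ and $\|\eta\|_\infty\le2/\lambda$. For two points of the same sort,

$$(X-X')\cdot(Y-Y')=-X\cdot Y'-X'\cdot Y=\alpha\alpha'\,(\chi-\chi')\cdot(\eta-\eta').$$

Put $U=\lambda^{1/2}\chi$ and $W=\lambda^{3/2}\eta$. The last expression is $(U-U')\cdot(W-W')$ multiplied by $\alpha\alpha'/\lambda^2$, and this factor lies in $(0,1]$. So by (4) it is enough to classify further by the grid cube containing $U+W$.

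Since $\|U+W\|_\infty\le3\sqrt\lambda$ and $\lambda>\delta$, at most $(8\sqrt{\lambda/\delta})^{n-1}$ cubes occur. The sum over $\lambda$ is geometric because $n\ge2$. The block therefore has at most $C\delta^{-(n-1)/2}$ classes.

Finally, $d_0+\sum_Q(|Q|-1)=r$. (Q.E.D.)

By (3), near-optimal pairs in one class have small gaps against each other. This does not yet give bounds, because a solution for one scenario is generally infeasible for another. We need solutions that have room to move in every relevant direction.

Call a point $X$ of a convex set $T$ *$\theta$-central* if $X-\theta(Z-X)\in T$ for every $Z\in T$. Put

$$\tau=\frac1{(d+1)2^d},\qquad\theta=\frac{\tau^2}{16}.$$

**Lemma 2.** *Let $T\subset\mathbb R^n$ be nonempty, compact and convex, with $n\le d$.*

*(a) Given $X\in T$, one can find with $2n$ linear maximizations over $T$ vectors $e_1,\dots,e_n$ such that $X+e_l\in T$ and $T\subset X+2^d\operatorname{conv}\{\pm e_l\}$.*

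*(b) A $\tau$-central point of $T$ can be found with $2n+1$ linear maximizations.*

**Proof.** (a) We build a basis $\tilde e_1,\dots,\tilde e_n$. At step $l$, choose a unit vector $a_l$ orthogonal to $\tilde e_1,\dots,\tilde e_{l-1}$, and maximize $|a_l\cdot(Z-X)|$ over $Z\in T$. If the maximum is positive, let $e_l=\tilde e_l=Z-X$ for a maximizer $Z$. Otherwise let $e_l=0$ and $\tilde e_l=a_l$.

For $Z\in T$ write $Z-X=\sum t_l\tilde e_l$. Take the inner product with $a_l$ for $l=n,n-1,\dots,1$ in turn. This shows that $t_l=0$ if $e_l=0$, and that $|t_l|\le1+\sum_{i>l}|t_i|$ otherwise. Hence $\sum|t_l|\le2^n-1$.

(b) Find any $X\in T$ and apply (a). Let $\bar X$ be the average of the points $X,X+e_1,\dots,X+e_n$. Each $Z\in T$ is an affine combination of these points, with coefficients of modulus at most $2^n$. So $(1+\tau)\bar X-\tau Z$ is a convex combination of them. (Q.E.D.)

**Lemma 3.** *Let $\xi\in S$ and $0<\delta\le1$. With at most $6d+4$ solves one can find a pair $(X,Y)\in[-B,B]^{2d}$ for $\xi$, the number $H(Y)$, and a set $N=\operatorname{conv}\{\pm e_1,\dots,\pm e_d\}$, such that $\Delta(X,Y)\le2\delta$ and*

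$$\Delta(Z,Y)\le3\delta\quad\text{for all }Z\in X+\theta N,\tag{5}$$

$$Z-X\in2^d\max\{1,\Delta(Z,Y)/\delta\}\,N\quad\text{for all }Z\text{ in the domain of }f.\tag{6}$$

**Proof.** We drop the subscript $\xi$. Compute $z=z(\xi)$. By Lemma 2(b), find $\tau$-central points $y^*$ and $X$ of the compact convex sets

$$T_1=\{y:g(y)\le z+\delta\},\qquad T_2=\{Z:\rho(Z)=0,\ \varphi(Z)\ge z-\delta\}.$$

Put $Y=Y_\xi(y^*)$ and compute $H(Y)$. The bounds on $X$ and $Y$ follow from the definition of $f$ and Result 2(a). The function

$$\Lambda(Z)=z-\varphi(Z)-y^*\cdot\rho(Z)$$

is convex, and $\Delta(Z,Y)=\Lambda(Z)+g(y^*)-z$. Hence $\Lambda\le\Delta(\cdot,Y)\le\Lambda+\delta$. In particular $\Delta(X,Y)\le2\delta$.

We claim that $X$ is $\theta$-central in the set $T=\{Z:\Delta(Z,Y)\le3\delta\}$. Fix $Z\in T$ and put $a=\rho(Z)$.

For $y\in T_1$ we have

$$z+\delta\ge g(y)\ge z-\Lambda(Z)+(y-y^*)\cdot a,$$

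so $(y-y^*)\cdot a\le4\delta$. Applying this to $y^*-\tau(y-y^*)\in T_1$ gives $(y-y^*)\cdot a\ge-4\delta/\tau$.

For $y\notin T_1$, put $G=g(y)-z>\delta$, and let $y^0$ minimize $g$. The point $y'=y^0+(\delta/G)(y-y^0)$ lies in $T_1$, and

$$y-y^*=(G/\delta)(y'-y^*)-(G/\delta-1)(y^0-y^*).$$

The two bounds just obtained give $(y-y^*)\cdot a\ge-8G/\tau$.

With $\kappa=\tau/8$ it follows that, for every $y$,

$$g(y)+\kappa\,(y-y^*)\cdot a\ge z-\delta/2 .$$

By (2) there is a point $Z_1$ with $\rho(Z_1)=-\kappa a$ and $\Lambda(Z_1)\le\delta/2$.

The point $Z_2=(\kappa Z+Z_1)/(1+\kappa)$ has $\rho(Z_2)=0$ and $\Lambda(Z_2)\le3\kappa\delta+\delta/2\le\delta$. So $Z_2\in T_2$, and therefore $Z_3=X-\tau(Z_2-X)\in T_2$. Solving for $X$ gives

$$X=\nu Z+(1-\nu)Z_4,\qquad\nu=\frac{\tau\kappa}{(1+\tau)(1+\kappa)}\ge\theta,$$

where $Z_4$ is a convex combination of $Z_1$ and $Z_3$. Then $\Lambda(Z_4)\le\delta$, so $Z_4\in T$. The point $X-\theta(Z-X)$ lies between $X$ and $Z_4$. This proves the claim.

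Now apply Lemma 2(a) to $T$ at $X$. Convexity and centrality give $X\pm\theta e_l\in T$, which is (5). Lemma 2(a) gives (6) for $Z\in T$. If $D=\Delta(Z,Y)>3\delta$, then $X+(\delta/D)(Z-X)\in T$ by convexity, and (6) follows again.

It remains to check that each maximization is one solve. Consider the constraints

$$\|x\|_\infty\le tM,\quad\|w\|_\infty\le tB,\quad-s'\le s\le s',\quad\Big(x,\ w+s,\ v+M\sum_i s'_i,\ t\Big)\in K.\tag{7}$$

For $t>0$ they can be met exactly when $v\le tf(x/t,w/t)$. For $t=0$ they force $x=0$, $w=0$ and $v\le0$, because $f<\infty$. Taking $t=1$ handles $z$, $H(Y)$, and maximization over $T_2$ and $T$.

To maximize $a\cdot y$ over $T_1$, minimize $t(z+\delta)-v-\gamma\cdot x$ subject to (7) and $\Xi x+t\beta-w=a$. Attach multipliers $y$ to these last equations. The Lagrangian dual function equals $a\cdot y$ on $T_1$ and $-\infty$ elsewhere. So the optimal multipliers are the required maximizer.

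The total number of solves is $1+(2|I|+1)+(2d+1)+1+2d\le6d+4$. (Q.E.D.)

We call the output $(X,Y,H(Y),N)$ of Lemma 3 a *record*. A record *covers* a scenario $\xi'$ if there is a pair $(X',Y')$ for $\xi'$ with

$$X'-X\in\theta N,\qquad|e_l\cdot(Y'-Y)|\le2^{-d}\delta\quad(l=1,\dots,d).\tag{8}$$

For given $\xi'$ this is a linear feasibility problem of size $O(d)$ that does not involve $A$, $b$ or $p$. A record covers the scenario from which it was made.

**Lemma 4.** *Suppose (8) holds for $\xi'\in S$, with $X'=(x',w')$ and $Y'=Y_{\xi'}(y')$. Put*

$$LB=H(Y)-X'\cdot Y-3\delta+\gamma'\cdot x',\qquad UB=H(Y)+X\cdot(Y'-Y)+\delta+\beta'\cdot y'.$$

*Then $LB\le z(\xi')\le UB$ and $UB-LB\le5\delta$.*

**Proof.** By (5), $LB\le\varphi_{\xi'}(X')$, and this is at most $z(\xi')$ by (1).

By (6) and (8), $(Z-X)\cdot(Y'-Y)\le\delta+\Delta(Z,Y)$ for every $Z$ in the domain of $f$. Hence

$$f(Z)+Z\cdot Y'=H(Y)-\Delta(Z,Y)+Z\cdot(Y'-Y)\le H(Y)+X\cdot(Y'-Y)+\delta .$$

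Maximizing over $Z$ gives $z(\xi')\le g_{\xi'}(y')\le UB$.

Finally, Result 2(b) and (8) give $UB-LB=4\delta-(X'-X)\cdot(Y'-Y)\le5\delta$. (Q.E.D.)

## Algorithm

Fix $0<\varepsilon\le1$ and put $\delta=\varepsilon/5$. Begin with an empty list of records, and treat scenarios one at a time.

1. Take the next scenario $\xi\in S$.
2. Test whether a record on the list covers $\xi$.
3. If none does, compute a record for $\xi$ by Lemma 3 and add it to the list.
4. Report the interval $[LB,UB]$ of Lemma 4, and return to step 1.

Only step 3 uses the large program.

## Proof of the bound on the number of solves

**Theorem 1.** *Let (P) be regular. For any sequence of scenarios in $S$, however long and however chosen, the algorithm reports for each scenario an interval of length at most $\varepsilon$ containing $z(\xi)$. It makes at most $C\varepsilon^{-r/2}$ solves in all.*

**Proof.** The intervals are correct by Lemma 4. By Result 2(b), the pair of every record belongs to one of the classes of Lemma 1. It is enough to show that each class contains at most $C$ records.

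Let $s$ and $t$ index two records of one class. By (3) and Lemma 1, $\Delta(X_s,Y_t)\le C\delta$. For $e\in N_s$, the definition of $\Delta$ gives

$$\Delta(X_s+\theta e,Y_t)=\Delta(X_s+\theta e,Y_s)-\Delta(X_s,Y_s)+\Delta(X_s,Y_t)-\theta\,e\cdot(Y_t-Y_s).$$

The left side is nonnegative. By (5), the first three terms on the right sum to at most $C\delta$. Using both $e$ and $-e$, we obtain

$$|e\cdot(Y_t-Y_s)|\le C\delta\qquad(e\in N_s).\tag{9}$$

The same identity now gives $\Delta(X_s+\theta e,Y_t)\le C\delta$. Apply (6) for record $t$ to the points $X_s$ and $X_s+\theta e$. This yields

$$X_s-X_t\in CN_t,\qquad N_s\subset CN_t.\tag{10}$$

Both statements hold for every ordered choice of $s$ and $t$ in the class.

Fix one record of the class and give it the index $1$. Let $V$ be the span of $N_1$, normed with unit ball $N_1$. Give $V\times V^*$ the maximum of this norm and its dual norm. By (9) and (10), the points

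$$\big(X_t-X_1,\ (Y_t-Y_1)/\delta\big),$$

with the second entry regarded as a functional on $V$, lie in a ball of radius $C$ in $V\times V^*$.

Suppose record $s$ was made before record $t$, and their points are within distance $c$. By (10), each of $N_s$ and $N_1$ lies in a fixed multiple of the other. So, if $c$ is small enough, the pair $(X_t,Y_t)$ satisfies (8) for record $s$. Then record $s$ covers the scenario of record $t$, and record $t$ would not have been made.

The points are therefore $c$-separated. The space has dimension at most $2d$, so a comparison of volumes shows that there are at most $(1+2C/c)^{2d}$ of them. (Q.E.D.)

**Corollary 1.** *Let (P) be regular.*

*(a) With $C\varepsilon^{-r/2}$ solves one obtains step functions $L\le z\le L+2\varepsilon$ on all of $S$. They bracket the mean and every quantile of $z$ within $2\varepsilon$, under every distribution on $S$.*

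*(b) For any known distribution on $S$, a randomized method with $n\ge C$ solves estimates the mean with root mean square error at most $Cn^{-1/2-2/r}$.*

**Proof.** (a) Divide $S$ into boxes with edges at most $\varepsilon/(kM^2)$, and run the algorithm on their centres. By Result 1, widening each interval by $\varepsilon/2$ on both sides makes it valid on its whole box.

(b) Spend half the solves on (a), with $\varepsilon=Cn^{-2/r}$. Spend the other half on independent random scenarios, and add the sample average of $z-L$ to $E(L)$. The estimate is unbiased, and $0\le z-L\le2\varepsilon$. (Q.E.D.)

## Proof that fewer solves do not suffice

In this section the constants may also depend on the distribution.

**Theorem 2.** *Fix any pattern, any $M\ge1$, and any distribution $\mu$ on $S$ that has a density. Consider a black-box method that estimates $E(z)$ with at most $n$ solves. There are a regular program, and correct solver answers, for which*

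- *the error is at least $cn^{-2/r}$, if the method is deterministic;*
- *the root mean square error is at least $cn^{-1/2-2/r}$, if the method is randomized.*

**Proof.** We build a family of programs that differ in many small, separate cuts. Each solve will reveal at most two of the cuts.

*Step 1: a quadratic model.* Let $\mu'\le\mu$ be the measure whose density is the minimum of $1$ and the density of $\mu$. Translate so that $0$ lies in the support of $\mu'$. This is harmless, because the programs below satisfy (R) for all $\xi\in\mathbb R^k$.

Let $R=[0,1]^J\times[-\frac12,\frac12]^I$, with centre $X^0$, and put

$$q(X)=\tfrac12\sum_iw_i-\tfrac12|X-X^0|^2 .$$

Let $X(\xi)$ maximize $q(X)+\gamma\cdot x$ on the affine space $\rho_\xi(X)=0$. It depends smoothly on $\xi$ and satisfies

$$x=\tfrac12\mathbf 1+\gamma+\Xi^{\mathsf T}(\tfrac12\mathbf 1-w),\qquad w=\Xi x+\beta .$$

So $X(0)=X^0$, and the derivative at $0$ is the map

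$$\xi\mapsto\big(\gamma+\tfrac12\Xi^{\mathsf T}\mathbf 1,\ \beta+\tfrac12\Xi\mathbf 1\big).$$

A vector annihilates its range exactly when the entries at the two ends of every edge sum to zero, the entry at $o$ being taken as $0$. Free components are bipartite, so there is one degree of freedom for each of them, and none elsewhere. The derivative therefore has rank $r$.

On a free component $Q$ the equations also give

$$\sum_{j\in Q}x_j(x_j-\tfrac12)=\sum_{i\in Q}w_i(\tfrac12-w_i),$$

which is the equation of a sphere. So $X(\xi)$ always lies on a product of spheres and a Euclidean space, of total dimension $r$.

Choose a small closed neighbourhood $U$ of $0$ on which the following hold:

- $|X(\xi)-X^0|\le\frac14$;
- $\|\Xi x+\beta\|_\infty\le\frac12$ for all $x\in[0,1]^J$;
- a fixed set of $r$ coordinates of $X(\xi)$ defines a submersion.

Let $\pi$ be the image of $\mu'|_U$ under $X(\cdot)$. It has positive total mass, and it gives mass at most $Cs^r$ to any ball of radius $s$.

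For $0<h<\frac18$, the support of $\pi$ can be covered by $Ch^{-r}$ balls of radius $h/4$ centred in it. For a small enough $c$, the balls of mass at least $ch^r$ carry half the total mass. Take a maximal $5h$-separated set $a_1,\dots,a_m$ of their centres. The balls of radius $6h$ about these points then carry half the mass. Hence

$$m\ge ch^{-r},\qquad\pi\{X:|X-a_l|\le h/4\}\ge ch^r.\tag{11}$$

*Step 2: the programs.* For $a\in R$, the function $q_a(X)=q(X)+\frac12|X-a|^2$ is affine, and its coefficients of $w$ lie in $[0,1]$. Let $\Gamma\subset R$ be a finite set that contains all the $a_l$ and comes within $h/4$ of every point of $R$.

For $\sigma\subset\{1,\dots,m\}$, consider the program with free variables $v,w$:

$$\text{Max }v+\gamma\cdot x\qquad\text{subject to}\qquad0\le x\le\mathbf 1,\quad w-\Xi x\le\beta,$$

$$v\le q_a(x,w)\ \ (a\in\Gamma),\qquad v\le q_{a_l}(x,w)-h^2/2\ \ (l\in\sigma).$$

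We call the last inequalities the *cuts*. The program has the prescribed pattern, and a finite optimal value $z_\sigma(\xi)$. Its multipliers on the rows $I$ are convex combinations of coefficients in $[0,1]$. So it is regular with $M=1$.

The functions $q_a$ are nondecreasing in $w$. Hence the cone $K_\sigma$ is described by $0\le x\le t\mathbf 1$ and the homogenized inequalities for $v$.

Put $f_0=\min_{a\in\Gamma}q_a$. Then $f_0\ge q$ everywhere, and $f_0\le q+h^2/32$ on $R$. The set $\{q_{a_l}-h^2/2\le f_0\}$ is convex and contains $a_l$. It misses the sphere of radius $2h$ about $a_l$, because that sphere lies in $R$. So it lies inside that sphere, and these sets are disjoint for different $l$.

Consequently, at a point of $K_\emptyset$ with $t>0$, at most one cut is tight or violated. A point of $K_\emptyset$ with $t=0$ satisfies all the cuts, since $a_l\in\Gamma$.

*Step 3: what a solve reveals.* Suppose a solve is not unbounded for some $\sigma_0$. We claim that there is an index $l$ such that, for all $\sigma\supset\sigma_0$, one correct answer for $\sigma_0\cup(\sigma\cap\{l\})$ is also correct for $\sigma$.

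If the solve is infeasible for $\sigma_0$, this is clear. Otherwise take an optimal solution for $\sigma_0$. If it violates no cut, it serves for every $\sigma$. If not, it violates exactly one cut $l$, and it serves whenever $l\notin\sigma$.

For $l\in\sigma$, solve the problem for $\sigma_0\cup\{l\}$. Infeasibility persists for $\sigma$. If there is an optimal solution, move it towards the first solution until cut $l$ is tight. The objective does not decrease, and by Step 2 the new point satisfies every cut. In all cases the multipliers remain optimal, because the cone shrinks and the optimal value is unchanged. This proves the claim.

Now take an arbitrary solve. The search for a direction of unbounded improvement is a solve with zero objective. By the claim with $\sigma_0=\emptyset$, its outcome is decided by $\sigma\cap\{l\}$ for one index $l$.

If no such direction exists, apply the claim to the original solve with $\sigma_0=\sigma\cap\{l\}$. If one exists, only feasibility remains to be decided, and we apply the claim with zero objective. So every solve can be answered by inspecting at most two indices for membership in $\sigma$. We fix a solver that does this.

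*Step 4: the effect of a cut.* Apply the claim to the solve for a single scenario. It shows that $z_\sigma(\xi)=z_{\sigma\cap\{l\}}(\xi)$ for an index $l$ that depends only on $\xi$. Therefore

$$z_\sigma=z_\emptyset-\sum_{l\in\sigma}D_l,\qquad\text{where }D_l=z_\emptyset-z_{\{l\}}\ge0 .$$

Let $\xi\in U$ satisfy $|X(\xi)-a_l|\le h/4$, and let $z_q$ be the optimal value of the quadratic model. Then $z_\emptyset(\xi)\ge z_q$.

In the program for $\{l\}$ we may take $w=\Xi x+\beta$, so that $X\in R$. The objective at such a point is at most

$$z_q-\tfrac12|X-X(\xi)|^2+\tfrac12\min\{h^2/16,\ |X-a_l|^2-h^2\}.$$

If $|X-X(\xi)|\ge h/2$, this is at most $z_q-3h^2/32$. Otherwise $|X-a_l|\le3h/4$, and it is at most $z_q-7h^2/32$. So $D_l(\xi)\ge3h^2/32$, and (11) gives $E(D_l)\ge ch^{r+2}$.

*Step 5: conclusion.* Take $h=c'n^{-1/r}$, with $c'$ small enough that $m\ge4n$. After $n$ solves, at least $m/2$ indices have not been inspected.

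For a deterministic method, including all of these indices in $\sigma$, or none of them, leads to the same answers. The two means differ by at least $cmh^{r+2}\ge cn^{-2/r}$.

For a randomized method, choose $\sigma$ uniformly at random. Given the method's random choices and the inspected indices, the other indices belong to $\sigma$ independently with probability $\frac12$. The conditional variance of $E(z_\sigma)$ is then at least $cmh^{2r+4}\ge cn^{-1-4/r}$. So for some $\sigma$ the mean square error is at least this large. (Q.E.D.)

Corollary 1 and Theorem 2 together give the exact orders $\varepsilon^{-r/2}$ and $\varepsilon^{-2r/(r+4)}$ stated in the abstract.

## Using optimal values only

Patel's method uses only the optimal values of (P) at chosen scenarios. Our algorithm also solves auxiliary programs. The next theorem shows that, for the mean, these gain at most a logarithmic factor when $r\ge2$.

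**Theorem 3.** *Let $r\ge2$ and $n\ge2$, and let $\mu$ be any distribution on $S$. There are $n+1$ scenarios, chosen without reference to $A,b,p$, with the following property. If two regular programs have the same optimal values at these scenarios, then their value functions satisfy*

$$E|z-z'|\le\begin{cases}C\,(\log n/n)^{2/r},&r\ge3,\\ C\,(\log n)^2/n,&r=2.\end{cases}$$

*Thus the mean value of any regular program that fits the observed values estimates $E(z)$ with this accuracy.*

**Proof.** We first count value functions. Run the algorithm, choosing an uncovered scenario as long as one exists. By Theorem 1 it stops with $C\varepsilon^{-r/2}$ records that cover $S$.

List the points $X\pm\theta e_l$ of all the records as $X^j=(x^j,w^j)$. Attach to each the number $V_j=H(Y)-X^j\cdot Y-3\delta$, where $Y$ comes from its own record. By (5), $V_j\le f(X^j)$. Define

$$\tilde z(\xi)=\max_{\lambda\ge0,\ \sum\lambda_j=1}\Big[\sum_j\lambda_j(V_j+\gamma\cdot x^j)-M\Big\|\sum_j\lambda_j\rho_\xi(X^j)\Big\|_1\Big].$$

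Concavity and (1) give $\tilde z\le z$. The point $X'$ in (8) is a convex combination of the points of one record, so Lemma 4 gives $\tilde z\ge z-\varepsilon$.

The coordinates of $X^j$ and the numbers $V_j-z(0)$ are bounded by $C$. Rounding them to multiples of $\varepsilon$ changes $\tilde z$ by at most $C\varepsilon$. Hence, for $0<t\le1$, there is a set $\mathcal N_t$ of continuous functions with

$$\log|\mathcal N_t|\le\Psi(t):=Ct^{-r/2}\log(2/t),$$

such that $z-z(0)$ is uniformly within $t$ of a member of $\mathcal N_t$ for every regular program.

We now use a standard union bound. Take the scenario $0$ and $n$ independent samples from $\mu$. Put

$$t_j=2^{-j},\qquad p_j=\frac{2\Psi(t_j/4)+j+2}{n}\qquad(j\ge0).$$

Consider the sets $\{|\psi-\psi'|>t_j/2\}$ with $\psi,\psi'\in\mathcal N_{t_j/4}$. The probability that the sample misses one of these sets of measure greater than $p_j$ is at most $e^{-j-2}$. The sum over $j$ is less than $1$. So we may fix a sample for which this happens for no $j$.

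Let $z$ and $z'$ agree at the chosen scenarios. Let $\psi,\psi'\in\mathcal N_{t_j/4}$ approximate $z-z(0)$ and $z'-z'(0)$. The set $\{|\psi-\psi'|>t_j/2\}$ contains no sample point, and it contains $\{|z-z'|>t_j\}$. So $\mu\{|z-z'|>t_j\}\le p_j$.

Also $|z-z'|\le C$ by Result 1. Therefore, for every $i\ge0$,

$$E|z-z'|\le t_i+C\sum_{j\le i}t_jp_j\le t_i+\frac Cn\sum_{j\le i}t_j^{1-r/2}\log(2/t_j).$$

Choose $t_i$ within a factor of two of $(\log n/n)^{2/r}$ if $r\ge3$, and of $1/n$ if $r=2$. (Q.E.D.)

## Examples, including the milk grid

The table compares the exponents of $1/\varepsilon$ for regular programs with several patterns.

| Stochastic elements | Grid, $k$ | Projection, $d/2$ | Exact, $r/2$ |
|---|---|---|---|
| $k$ right hand sides and prices | $k$ | $k/2$ | $k/2$ |
| $k$ matrix entries in distinct rows and columns | $k$ | $k$ | $k/2$ |
| $k$ matrix entries in one column | $k$ | $(k+1)/2$ | $k/2$ |
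| A full $m\times n$ block of the matrix | $mn$ | $(m+n)/2$ | $(m+n-1)/2$ |
| That block with its right hand sides and prices | $mn+m+n$ | $(m+n)/2$ | $(m+n)/2$ |

The milk grid of [1] has four stochastic supplies, so $r=4$. Suppose that the fraction of milk surviving each of its twelve inter-regional routes is also stochastic. These fractions are matrix entries in the four balance rows, so the Jensen and Edmundson–Madansky bounds no longer apply. They add four free components, each with four vertices. Then $k=16$, $d=20$ and $r=16$, and the three exponents for this pattern are $16$, $10$ and $8$.

## Conclusion

For regular programs, the worst-case number of black-box solves in the wait-and-see problem is governed by the rank of the graph formed by the stochastic elements. Concavity of the optimal value is not needed. The upper bound, like Patel's, does not depend on the distribution.

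The results concern orders of growth. The constants obtained here grow very quickly with $d$, and we have not implemented the algorithm. Corollary 1(a) also tests $O(\varepsilon^{-k})$ scenarios against the records, although those tests do not use the large program. The estimator of Theorem 3 is not claimed to be efficient. Finally, when several entries are driven by one common factor there is no density. The upper bounds still hold in that case, but the exact exponent is not determined here.
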